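\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Um}{\mathcal{U}}
\newcommand{\sA}{\mathbf{A}}
\newcommand{\sQ}{\mathbf{Q}}
\newcommand{\sS}{\mathbf{S}}
\newcommand{\NI}{\mathsf{N_I}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\rol}{\mathsf{rol}}
\newcommand{\der}{\mathsf{der}}
\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}

\title{Query Conservative Extensions in Horn Description Logics\\ with Inverse Roles: A Short Proof}
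\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jung, Lutz, Martel, and Schneider that conjunctive query entailment, inseparability, and conservative extensions of TBoxes are \TwoExp-complete in every fragment of Horn-\dl{ALCHIF} that contains \dl{ELI} or Horn-\dl{ALC}. The original upper bound combines a characterization by bounded and unbounded homomorphisms, a mosaic procedure, and two-way alternating automata. We instead express non-entailment by local conditions on a tree and the requirement that one directed graph has walks of bounded length. A single elimination procedure decides this. The argument also removes the assumption that functional roles have no subroles. The companion claim of Jung et al.\ on deductive conservative extensions needs a correction: we prove its \TwoExp{} upper bound for TBoxes without role inclusions and show that the problem is undecidable in \dl{ELHI}.
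\end{abstract}

\section{Introduction}

An ontology that is used for querying data rarely stays fixed. It is revised, extended by imports, or cut down to a module, and after each change one wants to know whether a relevant query has gained or lost an answer. In a description logic (DL), the ontology is a \emph{TBox} and the data is an \emph{ABox}. What is relevant is specified by two signatures, $\sA$ for the data and $\sQ$ for the queries.

A TBox $\T_1$ \emph{query entails} $\T_2$ if, over each $\sA$-ABox, every answer to a conjunctive $\sQ$-query under $\T_2$ is also an answer under $\T_1$. Entailment in both directions is called \emph{inseparability}. If $\T_1$ entails $\T_2$ and $\T_1\subseteq\T_2$, then $\T_2$ is a \emph{conservative extension} of $\T_1$.

For Horn DLs without inverse roles, these problems come down to the existence of homomorphisms or simulations between universal models (Lutz \& Wolter, 2010; Botoeva et al., 2019). With inverse roles, all finite parts of one universal model may map into another although the whole model does not. Botoeva et al.\ (2016) overcame this for a fixed ABox by means of games. Jung, Lutz, Martel, and Schneider (2020) settled the TBox case, proving \TwoExp-completeness for all fragments of Horn-\dl{ALCHIF} that contain \dl{ELI} or Horn-\dl{ALC}. Their upper bound has four stages. It confines bounded homomorphisms to certain subtrees, replaces them by homomorphisms into a class of limit models, decides the existence of these by mosaics, and passes the outcome to two-way alternating parity automata with counting. The later treatment of frontier-one rules by Jung, Lutz, and Marcinkowski (2022) generalizes this approach. We know of no other proof.

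Our purpose is to prove the same theorem more directly. The stages above are needed because the failure of a homomorphism is a well-foundedness condition, which automata can check, whereas the failure of a finite query is a boundedness condition. We check boundedness itself. We put marks on a tree-shaped model of $\T_1$, each saying either that a fact follows from the data under $\T_2$ or that a query generated by $\T_2$ fails. Every mark points to the nearby marks that justify it. Non-entailment is witnessed by such a tree in which the chains of justifications have bounded length, and the existence of the tree is decided by cutting it into finite blocks that no chain crosses.

The upper bound imports only the usual normal form and the \textsc{ExpTime} bound for concept satisfiability. As in the original proof, the time needed for entailment is single exponential in $|\T_1|$. Jung et al.\ (2020) assume that functional roles have no subroles and conjecture that this is unnecessary. Our proof confirms this for the three query problems.

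Several ingredients are borrowed. Labeling one tree with an ABox, a model of $\T_1$, and derivations under $\T_2$ follows Botoeva et al.\ (2019) and Jung et al.\ (2020). Justifications resemble the strategy trees of Vardi (1998). Bounding the length of walks in such trees is the idea behind Boja\'nczyk's (2002) solution of the finite model problem for two-way automata. Lemma~\ref{lem:tilings} is an elementary version of that idea, which we prove from scratch using breakpoints (Miyano \& Hayashi, 1984) and elimination (Pratt, 1979). The lower bound is due to Botoeva et al.\ (2019), from whom Jung et al.\ quote it. We include a compact variant of their reduction.

Jung et al.\ (2020) also state that \emph{deductive} conservative extensions are \TwoExp-complete in all DLs between \dl{ELI} and $\dl{ELHIF}_\bot$. We do not reprove this second claim in full, since it fails in the presence of role inclusions: the problem is undecidable in \dl{ELHI}. Without role inclusions, our method gives the stated upper bound.

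Section~\ref{sec:prelim} fixes notation and builds a model of $\T_2$. Section~\ref{sec:char} characterizes non-entailment, and Section~\ref{sec:complexity} completes the proof of the main theorem. Section~\ref{sec:ded} and the appendix treat the deductive problem and are not needed for that proof. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Description Logics}

A \emph{role} is a role name $r$ or its inverse $r^-$. A \emph{Horn-\dl{ALCHIF} TBox} is a finite set of role inclusions (RIs) $r\sqsubseteq s$, functionality assertions (FAs) $\mathsf{func}(r)$, and concept inclusions (CIs) $C\sqsubseteq D$, where $r,s$ are roles and
\begin{align*}
C&::=\top\mid\bot\mid A\mid C\sqcap C\mid C\sqcup C\mid\exists r.C,\\
D&::=\top\mid\bot\mid A\mid\neg A\mid D\sqcap D\mid\neg C\sqcup D\mid\exists r.D\mid\forall r.D.
\end{align*}
Functional roles may have subroles. Horn-\dl{ALC} omits RIs, FAs, and inverse roles. An \dl{ELI} TBox consists of CIs built from $\top$, concept names, $\sqcap$, and $\exists r$. The letters \dl{H} and \dl{F} and the subscript $\bot$ add RIs, FAs, and $\bot$, respectively.

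Using fresh concept names, the CIs can be brought in polynomial time into the forms
\[
\top\sqsubseteq A\qquad A\sqsubseteq\bot\qquad A_1\sqcap A_2\sqsubseteq B\qquad A\sqsubseteq\exists r.B\qquad A\sqsubseteq\forall r.B
\]
so that the models of the old TBox are the reducts of the models of the new one (see, e.g., Bienvenu et al., 2016). We assume this normal form when proving upper bounds.

A \emph{fact} has the form $A(d)$ or $r(d,e)$, and $r^-(d,e)$ stands for $r(e,d)$. An \emph{ABox} is a finite set of facts over a countably infinite set $\NI$ of individual names. The semantics is the usual one with standard names, so every domain contains $\NI$. We view an interpretation as a domain together with a set of facts.

\subsection{Query Conservative Extensions and Entailment}

A \emph{signature} is a set of concept and role names. A \emph{conjunctive query (CQ)} $q(\mathbf x)$ is a conjunction of atoms $A(z)$ and $r(z,z')$ in which the variables outside $\mathbf x$ are existentially quantified. We write $\T,\A\models q(\mathbf a)$ if $q(\mathbf a)$ holds in all models of $\T$ and $\A$.

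\begin{definition}
$\T_1$ \emph{$(\sA,\sQ)$-CQ entails} $\T_2$, written $\T_1\models_{\sA,\sQ}\T_2$, if $\T_2,\A\models q(\mathbf a)$ implies $\T_1,\A\models q(\mathbf a)$ whenever $\A$ is an $\sA$-ABox consistent with each of the two TBoxes, $q$ is a $\sQ$-CQ, and $\mathbf a$ is a tuple of individuals that occur in $\A$. If moreover $\T_1\subseteq\T_2$, then $\T_2$ is an \emph{$(\sA,\sQ)$-CQ conservative extension} of $\T_1$. TBoxes that entail each other are \emph{$(\sA,\sQ)$-CQ inseparable}.
\end{definition}

By the L\"owenheim--Skolem theorem and renaming, models that witness consistency or refute a query can be chosen with domain exactly $\NI$.

\subsection{The Universal Model}

Fix $\T_1,\T_2,\sA,\sQ$. A \emph{type} is any set of concept names from $\T_2$. The letters $t,u$ denote types, and $R$ denotes a set of roles whose names occur in $\T_2$. We write $t(x)$ and $R(x,y)$ for the corresponding conjunctions of atoms, and $t_\sQ$ and $R_\sQ$ for the restrictions to $\sQ$. For a set of facts $\D$, let $\tp_\D(d)$ be the largest $t$, and $\rol_\D(d,e)$ the largest $R$, such that $t(d)$ and $R(d,e)$ hold in $\D$. For concept names $A$ and roles $r$ of $\T_2$, and with free variables read universally, define
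\begin{align*}
(t,R,u)\vdash A &\quad\text{if}\quad \T_2\models t(x)\wedge R(x,y)\wedge u(y)\to A(x),\\
(t,R,u)\vdash r &\quad\text{if}\quad \T_2\models t(x)\wedge R(x,y)\wedge u(y)\to r(x,y),\\
t\rightsquigarrow_R u &\quad\text{if}\quad R\neq\emptyset\text{ and }\T_2\models t(x)\to\exists y\,(R(x,y)\wedge u(y)).
\end{align*}
We call $u$ \emph{reachable} from $t$ if zero or more $\rightsquigarrow$-steps lead from $t$ to $u$.

Concept satisfiability w.r.t.\ TBoxes is in \textsc{ExpTime} for $\dl{ALCQI}b$, the extension of \dl{ALC} with number restrictions, inverse roles, and safe Boolean combinations of roles (Tobies, 2001). Each of the three conditions is an unsatisfiability test in this logic, once an empty $R$ is replaced by a fresh role name. Hence $\vdash$ and $\rightsquigarrow$ can be tabulated in time exponential in $|\T_2|$.

Let $\D$ be a possibly infinite set of facts over $\NI$. Let $\der$ be the least assignment of types to $\NI$ such that, for all $d,e\in\NI$,
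\[
\tp_\D(d)\subseteq\der(d),\qquad\text{and}\qquad (\der(d),\rol_\D(d,e),\der(e))\vdash A\ \text{ implies }\ A\in\der(d).
\]
The \emph{completion} $\widehat\D$ extends $\D$ by all $A(d)$ with $A\in\der(d)$, and by all $r(d,e)$ such that $\rol_\D(d,e)\ne\emptyset$ and $(\der(d),\rol_\D(d,e),\der(e))\vdash r$. By induction, each fact in $\widehat\D$ follows from $\T_2$ and a finite subset of $\D$. The next lemma is a form of the familiar chase.

\begin{lemma}\label{lem:model}
If $\D$ holds in some model of $\T_2$, then $\widehat\D$ can be extended to a model $\Um$ of $\T_2$ by a possibly infinite sequence of steps of the following kind: take an element $d$ and $R,u$ with $\tp(d)\rightsquigarrow_R u$, and add a fresh element $e$ with the facts $R(d,e)$ and $u(e)$.
\end{lemma}

\begin{proof}
We maintain three invariants.
\begin{enumerate}
\item[(i)] Each $\tp(d)$ is satisfiable w.r.t.\ $\T_2$ and contains all concept names that it implies.
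\item[(ii)] If $\rol(d,e)\neq\emptyset$ and $(\tp(d),\rol(d,e),\tp(e))\vdash\alpha$, then $\alpha\in\tp(d)\cup\rol(d,e)$.
\item[(iii)] The FAs of $\T_2$ hold.
\end{enumerate}
Initially, satisfiability and (iii) hold because $\widehat\D$ is true in a model of $\T_2$. The rest of (i) is the case $e=d$ in the definition of $\der$. Invariant (ii) holds because the roles added between $d$ and $e$ are consequences of $(\der(d),\rol_\D(d,e),\der(e))$ and so yield no further consequences.

Suppose that $A\sqsubseteq\exists r.B$ is violated at $d$, and let $t=\tp(d)$. Perform a step with a maximal pair $(R,u)$ such that $r\in R$, $B\in u$, and $t\rightsquigarrow_R u$. The type $u$ is satisfiable because $t$ is. If $t(x)\wedge R(x,y)\wedge u(y)$ implies $A'(x)$, then so does $t(x)$, and $A'\in t$ by (i). If it implies $A'(y)$ or $s(x,y)$, then $A'\in u$ or $s\in R$, respectively, by maximality. This preserves (i) and (ii). Invariant (iii) can only break if some functional $f\in R$ already had a fact $f(d,e')$. But then $\T_2\models t(x)\wedge f(x,y)\to r(x,y)\wedge B(y)$. So (ii), applied to $(d,e')$ and $(e',d)$, gives $r(d,e')$ and $B(e')$, and the CI was not violated.

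Treat all violations fairly. The limit satisfies the existential CIs by construction, the first three forms of CI by (i), the universal CIs and the RIs by (ii), and the FAs by (iii).
\end{proof}

\section{Model-Theoretic Characterization}\label{sec:char}

We first describe non-entailment by marks on a pair of models, and then unravel the pair into a tree.

\subsection{Characterization for CQ Entailment}

A \emph{pair} consists of a model $\I_1$ of $\T_1$ and a model $\I_2$ of $\T_2$, both with domain $\NI$. Its \emph{data} $\D$ is the set of $\sA$-facts true in both. The model $\I_1$ will refute a query, and $\I_2$ serves only to make the data consistent with $\T_2$.

Let $V$ consist of all concept names of $\T_2$ and all types. A \emph{mark} is an element of $\NI\times V$. For a set $M$ of marks, put
\[
M[d]=\{A\mid (d,A)\in M\},\qquad M[d,e]=(M[d],\rol_\D(d,e),M[e]).
\]
We say that $M$ \emph{justifies}
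\begin{enumerate}
\item[(J1)] the mark $(d,A)$ if $A(d)\in\D$, or $M[d,e]\vdash A$ for some $e$;
\item[(J2)] the mark $(d,t)$ if $\I_1\not\models t_\sQ(d)$, or there are $R,u$ with $t\rightsquigarrow_R u$ and $R_\sQ\neq\emptyset$ such that $(e,u)\in M$ for all $e$ with $\I_1\models R_\sQ(d,e)$.
\end{enumerate}
Let $M_0=\emptyset$, and let $M_{n+1}$ be the set of marks that $M_n$ justifies. Justification is monotone, so $M_0\subseteq M_1\subseteq\cdots$. Clause (J1) repeats the definition of $\der$, and thus $M_n[d]=\der(d)$ once $n$ is large enough for $d$. Clause (J2) describes the failure of the $\sQ$-CQs
\[
q^0_t(x)=\mathsf{true},\qquad
q^{n+1}_t(x)=t_\sQ(x)\wedge\bigwedge_{t\rightsquigarrow_R u,\ R_\sQ\neq\emptyset}\exists y\,\bigl(R_\sQ(x,y)\wedge q^n_u(y)\bigr).
\]
Indeed, induction on $n$ gives
\begin{equation}\label{eq:q}
\T_2\models t(x)\to q^n_t(x),\qquad\text{and}\qquad (d,t)\in M_n\ \text{ iff }\ \I_1\not\models q^n_t(d).
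\end{equation}

A set $M$ of marks \emph{separates at} $a\in\NI$ if one of the following holds:
\begin{enumerate}
\item[(S1)] there are $b$ and a $\sQ$-role $r$ with $\rol_\D(a,b)\neq\emptyset$, $M[a,b]\vdash r$, and $\I_1\not\models r(a,b)$;
\item[(S2)] $a$ occurs in $\D$, and $(a,t)\in M$ for some $t\subseteq M[a]$;
\item[(S3)] there is a type $u$, reachable from some $t\subseteq M[a]$, such that $(d,u)\in M$ for all $d\in\NI$.
\end{enumerate}
This property is preserved when $M$ grows.

\begin{theorem}\label{thm:char}
$\T_1\not\models_{\sA,\sQ}\T_2$ iff there are a pair, an $a\in\NI$, and an $n$ such that $M_n$ separates at $a$.
\end{theorem}

\begin{proof}
``$\Leftarrow$''. Every finite $\A\subseteq\D$ is an $\sA$-ABox consistent with each TBox, and $\I_1$ is a model of $\T_1$ and $\A$. In case (S1), $r(a,b)\in\widehat\D$. Choose $\A$ so large that it mentions $a,b$ and $\T_2,\A\models r(a,b)$. This fact fails in $\I_1$. In the other two cases $t\subseteq\der(a)$, so we can choose $\A$ with $\T_2,\A\models t(a)$, and in case (S2) we let it mention $a$. By \eqref{eq:q}, $q^n_t(a)$ in case (S2) and $\exists x\,q^n_u(x)$ in case (S3) follow from $\T_2$ and $\A$ and fail in $\I_1$.

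\smallskip\noindent
``$\Rightarrow$''. Let $\A$, $q$, and $\mathbf a$ witness non-entailment. Choose a pair in which both models satisfy $\A$ and $\I_1\not\models q(\mathbf a)$. Then $\A\subseteq\D$, so $q(\mathbf a)$ has a match in the model $\Um$ of Lemma~\ref{lem:model}. Give the elements of $\NI$ depth $0$, and give an element attached to $d$ the depth of $d$ plus one. Let $n$ exceed all depths in the match. Assume that no $M_m$ separates anywhere. We map each element $e$ of $\Um$ of depth $i<n$ to an element $h(e)$ of $\I_1$ such that
\begin{equation}\label{eq:h}
(h(e),\tp_\Um(e))\notin M_{n-i}.
\end{equation}
\begin{itemize}
\item If $e$ occurs in $\D$, put $h(e)=e$. Then \eqref{eq:h} holds because (S2) always fails.
\item Suppose that $e$ was attached to $d$ with $R_\sQ\ne\emptyset$. By \eqref{eq:h} for $d$, the set $M_{n-i}$ does not justify $(h(d),\tp_\Um(d))$. So (J2) provides an $h(e)$ that satisfies \eqref{eq:h} and $\I_1\models R_\sQ(h(d),h(e))$.
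\item Otherwise take any $h(e)$ that satisfies \eqref{eq:h}. One exists because $\tp_\Um(e)$ is reachable from some $\der(a)$ and (S3) always fails.
\end{itemize}
The map $h$ preserves all $\sQ$-facts on its domain. Those in $\D$ hold in $\I_1$ by definition. The other concept facts are preserved by \eqref{eq:h} and (J2), as $n-i\geq1$. The other role facts of $\widehat\D$ hold in $\I_1$ because (S1) always fails, and the remaining role facts are covered by the second item. Since $h$ fixes $\mathbf a$, we get $\I_1\models q(\mathbf a)$, a contradiction.
\end{proof}

In (S3), a single $n$ has to work for all $d$. An example used by Jung et al.\ (2020) shows that this matters.

\begin{example}
Let $\T_1=\{A\sqsubseteq\exists s.B,\ B\sqsubseteq\exists r^-.B\}$, $\T_2=\{A\sqsubseteq\exists s.B,\ B\sqsubseteq\exists r.B\}$, $\sA=\{A\}$, and $\sQ=\{r\}$. If $\I_1$ is the chase of $\{A(a)\}$, its directed $r$-paths are finite but arbitrarily long. Every mark $(d,\{B\})$ lies in some $M_n$, and no $M_n$ contains them all.
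\end{example}

\subsection{Tree-Shaped Witnesses}

Let $k=|\T_1|+2|\T_2|+1$, and identify $\NI$ with the full tree $\{1,\dots,k\}^*$, whose root is $\varepsilon$. The \emph{neighbors} of a node are its parent and its children. A directed graph is \emph{bounded} if some number bounds the lengths of all its directed walks. In particular, bounded graphs are acyclic.

\begin{definition}
A \emph{certificate} consists of a pair whose role facts connect only neighbors, a set $M$ of marks that separates at $\varepsilon$, and a directed graph on $M$ such that
\begin{enumerate}
\item every arc connects marks at the same node or at neighbors;
\item every mark $(d,v)\in M$ is justified by the set of its successors in the graph, where the element $e$ in (J1) must be a neighbor of $d$.
\end{enumerate}
The certificate is \emph{bounded} if its graph is.
\end{definition}

\begin{proposition}\label{prop:cert}
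$\T_1\not\models_{\sA,\sQ}\T_2$ iff there is a bounded certificate.
\end{proposition}

\begin{proof}
``$\Leftarrow$''. By induction on $n$, a mark from which all walks have fewer than $n$ arcs belongs to $M_n$. Hence $M\subseteq M_n$ for some $n$, and Theorem~\ref{thm:char} applies.

\smallskip\noindent
``$\Rightarrow$''. Take $\I_1,\I_2,a,n$ from Theorem~\ref{thm:char}. The \emph{rank} of a mark in $M_n$ is the least $i$ such that it lies in $M_i$. For each $d$, collect in a set $W(d)$
\begin{itemize}
\item for $j=1,2$, a witness in $\I_j$ for each $A\sqsubseteq\exists r.B$ in $\T_j$ with $\I_j\models A(d)$;
\item for each mark $(d,A)$ of rank $i+1$ with $A(d)\notin\D$, an $e$ with $M_i[d,e]\vdash A$;
\item if $d=a$, the element $b$ in case (S1), or in case (S2) an element linked to $a$ by a role fact of $\D$, if there is one.
\end{itemize}
Then $|W(d)|\le k$. As $\NI$ is infinite, we can define top-down a map $h$ from the tree to $\NI$ such that $h(\varepsilon)=a$ and the neighbors of each node $x$ are mapped injectively onto a superset of $W(h(x))$.

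Let $\J_j$ contain $A(x)$ if $\I_j\models A(h(x))$, and let it contain $r(x,y)$ if $x,y$ are neighbors and $\I_j\models r(h(x),h(y))$. Then $\J_j$ is a model of $\T_j$: the existential CIs hold by the choice of $W$, the FAs hold by injectivity, and all other axioms are inherited. The data of $(\J_1,\J_2)$ arises from $\D$ in the same way.

Put $(x,v)$ into $M$ if $(h(x),v)\in M_n$, with the same rank. By the last item above, $M$ separates at $\varepsilon$. Draw arcs from each mark to all marks of smaller rank at the same node or at a neighbor. Walks then have fewer than $n$ arcs. The successors of a mark of rank $i+1$ at $x$ form the copy of $M_i$ on $x$ and its neighbors, and they justify the mark. For (J1), this holds by the choice of $W$. For (J2), it holds because $x$ and $h(x)$ satisfy the same concept names and $\J_1\models R_\sQ(x,y)$ implies that $y$ is a neighbor of $x$ with $\I_1\models R_\sQ(h(x),h(y))$.
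\end{proof}

\section{Decidability and Complexity}\label{sec:complexity}

We now prove the theorem of Jung et al.\ (2020), without their restriction on functional roles.

\begin{theorem}\label{thm:main}
In Horn-\dl{ALCHIF}, and in each fragment of it that contains \dl{ELI} or Horn-\dl{ALC}, $(\sA,\sQ)$-CQ entailment, inseparability, and conservative extensions are \TwoExp-complete. Hardness holds already for $\sA=\sQ$. Entailment and conservative extensions can be decided in time $2^{p(|\T_1|)\cdot2^{p(|\T_2|)}}$ for a polynomial $p$.
\end{theorem}

Here sizes are at least $2$, and the time for reading the signatures is not counted. The bound lies within the bound $2^{2^{p(|\T_2|\log|\T_1|)}}$ of Jung et al. As in their proof, inseparability takes one entailment test in each direction.

\subsection{Bounded Tilings}

This subsection is purely combinatorial. Let $k\ge1$ and let $V$ be a finite nonempty set. A \emph{tile} is a tuple $(c_0,\dots,c_k,E)$, where the $c_i$ are \emph{colors} and $E$ is a set of arcs on $\{0,\dots,k\}\times V$. Given a finite set of tiles, a \emph{tiling} assigns one of them to each node $x\in\{1,\dots,k\}^*$ so that the color $c_i$ at $x$ is the color $c_0$ at $xi$. We call $c_0$ the color of the node. The \emph{graph} of the tiling has the vertices $\{1,\dots,k\}^*\times V$. Each node $x$ contributes the arcs $E$ of its tile, with $(i,v)$ read as $(xi,v)$ and $x0=x$. The tiling is \emph{bounded} if its graph is.

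\begin{lemma}\label{lem:tilings}
Given $m$ tiles, the set of root colors of bounded tilings can be computed in time polynomial in $m$ and $2^{k|V|^2}$.
\end{lemma}

\begin{proof}
An \emph{interface} $z=(c,<)$ consists of a color and a strict linear order on $V$. A \emph{state} $(z,F,P)$ adds two subsets of $V$. States $(c_i,<_i,F_i,P_i)$, $0\le i\le k$, form a \emph{rule} if some tile $(c_0,\dots,c_k,E)$ satisfies the following:
\begin{enumerate}
\item[(a)] $E$, together with the arcs $(i,v)\to(i,w)$ for all $i$ and all $v<_iw$, is acyclic;
\item[(b)] $\{(i,v)\mid v\in F_i\}$ is closed under $E$-successors, and $\{(i,v)\mid v\in P_i\}$ is closed under $E$-predecessors.
\end{enumerate}
Let $Z$ be a set of interfaces. A \emph{$Z$-block for $z$} is a finite tree labeled with states in which the root has state $(z,V,V)$, each inner node forms a rule with its $k$ children, and each leaf has a state $(z',\emptyset,\emptyset)$ with $z'\in Z$. Since $V\neq\emptyset$, the root is not a leaf.

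The algorithm starts with the set $Z$ of all interfaces and repeatedly deletes those that have no $Z$-block. To find them, it closes the set of permitted leaf states under the rules, from children to parent. There are $m\cdot2^{O(k|V|^2)}$ states and rules, which gives the time bound. We claim that $c$ is the root color of a bounded tiling iff some interface $(c,<)$ survives.

\smallskip\noindent
``$\Rightarrow$''. Take a tiling whose walks have fewer than $n$ arcs. Its graph is acyclic, so the vertices have a linear order in which all arcs ascend. This gives each node $x$ an interface $z_x$. Let $Z_0$ be the set of these interfaces, and fix $x$. For $y$ at most $n$ levels below $x$, let $F_y$ contain those $v$ for which some walk leads from $\{x\}\times V$ to $(y,v)$, and let $P_y$ contain those for which some walk leads from $(y,v)$ to $\{x\}\times V$. Both sets equal $V$ at $x$. Both are empty $n$ levels below $x$, since an arc changes the level by at most one. So the states $(z_y,F_y,P_y)$ form a $Z_0$-block for $z_x$. Hence no member of $Z_0$ is ever deleted.

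\smallskip\noindent
``$\Leftarrow$''. Let $Z$ be the final set. Fix a $Z$-block for each $z\in Z$ and a tile for each rule. Let $b$ bound the number of nodes in these blocks. Start with the block for $(c,<)$, and keep identifying each leaf with the root of a fresh copy of the block for its interface. The result is a tiling with root color $c$.

Its graph is acyclic. To see this, add the tiles one at a time, parents first, together with the order arcs from (a). The tile at $x\neq\varepsilon$ shares only $\{x\}\times V$ with the earlier tiles, and both acyclic parts contain the same linear order on this set. A new cycle would split into walks between vertices of $\{x\}\times V$, each within one part. Each of these walks ascends in the order, which is impossible.

By (b), no walk within a block leads from its root to one of its leaves, or from a leaf to its root. Now take any walk, and attribute each arc to a block that contributes it. Consecutive arcs lie in equal or adjacent blocks, so there is a topmost block $K$ among those used. The walk uses no grandchild of $K$, since it would have to cross a child of $K$ between the root and a leaf. It therefore stays within $K$ and its children, which have at most $b^2$ nodes. As it repeats no vertex, its length is less than $b^2|V|$.
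\end{proof}

\subsection{The Upper Bound}\label{sec:upper}

Symbols that occur in neither TBox enter Theorem~\ref{thm:char} only through the condition ``$a$ occurs in $\D$''. A single such symbol from $\sA$, made true everywhere, is enough to satisfy it. So we may keep at most one of them and disregard the others. Let $N=|\T_1|+|\T_2|$.

We encode certificates as tilings. The color of a node $x$ records the restriction of $\I_1$, $\I_2$, $M$, and the arcs to $x$ and its parent. A \emph{root color} records them for $x$ alone. A color takes $O(N+|V|^2)$ bits. The colors of $x$ and its children determine whether the axioms of $\T_j$ hold at $x$ in $\I_j$ and whether the marks at $x$ are justified. At the root they also determine whether $M$ separates, except for the requirement in (S3) that all nodes carry the mark $u$. We therefore make one run for (S1) and (S2), and one run for (S3) with each type $u$. In the latter, we admit only colors whose nodes carry the mark $u$.

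In each run, $(c_0,\dots,c_k,E)$ is a tile if
\begin{itemize}
\item $c_1,\dots,c_k$ are not root colors, and they describe their parent as $c_0$ describes its node;
\item the axioms hold at that node and its marks are justified;
\item the separation condition of the run holds, in case $c_0$ is a root color;
\item $E$ is the set of arcs recorded in $c_1,\dots,c_k$.
\end{itemize}
Over all runs, the tilings that start with a root color describe exactly the certificates, and they have the same arcs. By Proposition~\ref{prop:cert} and Lemma~\ref{lem:tilings}, this decides entailment. There are $2^{O(k(N+|V|^2))}$ tiles, with $k=O(N)$ and $|V|\le2^{|\T_2|+1}$. The total time is thus $2^{O(N^2\cdot4^{|\T_2|})}$, which proves the upper bounds in Theorem~\ref{thm:main}.

\subsection{The Lower Bound}

As in Botoeva et al.\ (2019), the ABox describes a computation tree, and $\T_2$ generates an exponentially large query that detects errors in it.

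We use alternating machines with a circular tape of $m=2^{n-1}$ bits, initially $0$, where $n\geq2$ is given in unary. States are existential, universal, or accepting, and $p_0$ is initial. In state $p$ the machine reads a bit $b$, picks $(p',c)$ from a nonempty set $\delta(p,b)$, writes $c$, and moves right. It accepts if it has a finite computation tree with accepting leaves. Thus step $j\ge0$ reads $0$ if $j<m$, and otherwise it reads the bit written in step $j-m$.

Acceptance is \TwoExp-hard because alternating exponential space equals \TwoExp{} (Chandra et al., 1981). To simulate an ordinary machine, code its symbols and head marker by strings of bits, write the input in the first round, and spend one round on each step. Left moves are handled by buffering a few symbols in the finite control, which merely rotates the tape.

Let $\sA=\sQ=\{r,\mathsf{Init},X,Y\}$, and let $\pi$ be the Boolean CQ that asks for an $r$-path of length $2m=2^n$ from $X$ to $Y$. Concept names $B_i,\overline B_i$, $0\le i\le n$, represent a binary counter with least significant bit $B_0$, and $\mathsf{Zero}$ abbreviates $\overline B_0\sqcap\dots\sqcap\overline B_n$. The TBox $\T_1$ contains the usual polynomially many CIs $C\sqsubseteq\forall r.D$ that pass the value $v+1$ to all $r$-successors of an element with value $v<2^n$, and
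\begin{gather*}
\mathsf{Init}\sqsubseteq\mathsf{Zero}\qquad Y\sqcap B_0\sqcap\overline B_n\sqsubseteq\mathsf{Fire}\\
\mathsf{Fire}\sqsubseteq\exists s.(X\sqcap G\sqcap\mathsf{Zero})\qquad G\sqcap\overline B_n\sqsubseteq\exists r.G\qquad G\sqcap B_n\sqsubseteq Y.
\end{gather*}
The second line makes each instance of $\mathsf{Fire}$ generate a copy of $\pi$ behind an $s$-edge.

A step that reads $b$ and writes $c$ is described by
\[
\langle b,c\rangle C=\exists r.(L_0\sqcap\exists r.(L_1\sqcap C)),
\]
where $L_i$ has the conjunct $X$ if $i=c$ and the conjunct $Y$ if $i\neq b$, and is $\top$ if it has neither. The TBox $\T_2$ extends $\T_1$ by $\mathsf{Init}\sqcap A_{p_0}\sqsubseteq\mathsf{Fire}$ and, for $b=0,1$, by
\[
\begin{array}{rl}
\top\sqsubseteq A_p&\text{for accepting }p,\\[1mm]
\langle b,c\rangle A_{p'}\sqsubseteq A_p&\text{for existential }p\text{ and }(p',c)\in\delta(p,b),\\[1mm]
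\bigsqcap_{(p',c)\in\delta(p,b)}\langle b,c\rangle A_{p'}\sqsubseteq A_p&\text{for universal }p.
\end{array}
\]
Both TBoxes are in Horn-\dl{ALC}, and writing $C\sqsubseteq\forall r.D$ as $\exists r^-.C\sqsubseteq D$ puts them into \dl{ELI}.

On an $r$-path from $\mathsf{Init}$ that spells a sequence of steps, step $j$ occupies the positions $2j+1$ and $2j+2$. The label $Y$ stands at an odd position below $2^n$ iff one of the first $m$ steps reads $1$. A label $X$ is followed by $Y$ at distance $2m$ iff some step $j+m$ does not read what step $j$ wrote. We claim that the machine accepts iff $\T_2$ is not a conservative extension of $\T_1$.

If it accepts, spell an accepting computation tree as a tree-shaped ABox $\A$ with $\mathsf{Init}$ at the root. Then $\T_2$ derives $\mathsf{Fire}$, so $\T_2,\A\models\pi$. All reads are correct. Hence giving each node of depth $v\le2^n$ the counter value $v$ turns $\A$ into a model of $\T_1$ in which $\mathsf{Fire}$ is empty and $\pi$ fails.

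If it does not accept, let $\A$ be any $\sA$-ABox. The only $\sQ$-facts that the chase with $\T_2$ adds are disjoint copies of $\pi$, and they appear only if $\mathsf{Fire}$ is derived. It suffices to show that $\T_1,\A\models\pi$ in that case. This is clear if $\T_1$ derives $\mathsf{Fire}$. Otherwise $A_{p_0}(a)$ is derived for some $\mathsf{Init}(a)\in\A$. Unfolding the derivation gives a finite computation tree with accepting leaves, correct except possibly for the bits read, whose branches are spelled on $r$-paths from $a$ in $\A$. Some read must be wrong. A wrong read in the first $m$ steps would make $\T_1$ derive $\mathsf{Fire}$. So it occurs later, and $\pi$ holds in $\A$.

Since $\T_1\subseteq\T_2$, the three problems coincide on these instances. This completes the proof of Theorem~\ref{thm:main}.

\section{Deductive Conservative Extensions}\label{sec:ded}

For a signature $\sS$, we say that $\T_1$ \emph{$\sS$-deductively entails} $\T_2$ if every $\dl{ELI}_\bot$ CI, RI, and FA over $\sS$ that follows from $\T_2$ also follows from $\T_1$. Deductive inseparability and conservative extensions are defined accordingly. Jung et al.\ (2020, Section~5 of the arXiv version) state that these problems are \TwoExp-complete in every DL between \dl{ELI} and $\dl{ELHIF}_\bot$. We do not revisit their lower bound. Their upper bound has to be restricted.

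\begin{theorem}\label{thm:ded}
Deductive entailment, inseparability, and conservative extensions are
\begin{enumerate}
\item in \TwoExp{} for $\dl{ELIF}_\bot$ TBoxes, that is, in the absence of RIs;
\item undecidable for \dl{ELHI} TBoxes.
\end{enumerate}
\end{theorem}

The difficulty is that RIs put several roles on one edge, and a concept can descend along one of them and return along another. For instance, let $\sS=\{A,r,s\}$,
\[
\T_1=\{A\sqsubseteq\exists r.\top\sqcap\exists s.\top\},\qquad
\T_2=\T_1\cup\{A\sqsubseteq\exists p.\top,\ p\sqsubseteq r,\ p\sqsubseteq s\}.
\]
The CI $A\sqsubseteq\exists r.\exists s^-.\top$ separates these TBoxes. The automaton that Jung et al.\ use for the deductive problem only descends in the universal model of $\T_2$, one role at a time, and so it misses this CI. The issue does not arise for CQs, which can mention all roles of an edge at once. The appendix proves both points.

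\section{Conclusion}\label{sec:concl}

Query non-entailment in Horn-\dl{ALCHIF} amounts to the existence of a locally correct labeled tree whose chains of justifications have bounded length. Deciding this condition directly gives the optimal upper bound without comparing bounded and unbounded homomorphisms and without tree automata. We leave open whether the method extends to transitive roles, for which justifications are no longer local.

\appendix
\section{Proofs for Section~\ref{sec:ded}}

\subsection{Proof of Point 1 of Theorem~\ref{thm:ded}}

The RIs and FAs over $\sS$ can be tested one by one in exponential time. Assume that none of them separates the TBoxes. For CIs, modify Section~\ref{sec:char} as follows, reading types as conjunctions.
\begin{itemize}
\item Drop $\I_2$, let $\D$ be the set of $\sS$-facts of $\I_1$, and let $\sQ=\sS$.
\item In (J1), require that $A(d)\in\D$, or $\T_2\models M[d]\sqsubseteq A$, or $\T_2\models\exists r.M[e]\sqsubseteq A$ for some $r(d,e)\in\D$.
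\item In (J2) and in $q^n_t$, admit only singletons $R$. Then $q^n_t$ is an \dl{ELI} concept.
\item Let $M$ separate at $a$ if some $t\subseteq M[a]$ is unsatisfiable w.r.t.\ $\T_2$ or has $(a,t)\in M$.
\end{itemize}
These conditions are monotone and local, and (J1) needs at most one witness. So the unraveling in Proposition~\ref{prop:cert} and the encoding in Section~\ref{sec:upper} apply to them. It remains to show that some CI separates the TBoxes iff, for some $\I_1$, some $M_n$ separates somewhere.

``$\Leftarrow$''. By induction on $n$, for each $(d,A)\in M_n$ there is an \dl{ELI} concept $C$ over $\sS$ with $\I_1\models C(d)$ and $\T_2\models C\sqsubseteq A$. Taking a conjunction, we find such a $C$ with $\I_1\models C(a)$ and $\T_2\models C\sqsubseteq t$. Then $C\sqsubseteq\bot$ or $C\sqsubseteq q^n_t$ follows from $\T_2$ and fails in $\I_1$.

``$\Rightarrow$''. Let $C\sqsubseteq C'$ be a CI over $\sS$ that follows from $\T_2$ and fails at $a$ in a model $\I_1$ of $\T_1$. Assume that no $M_n$ separates anywhere. Then each type $\bigcup_nM_n[d]$ is satisfiable, and $\D$ satisfies the FAs of $\T_2$ by the initial test. Add these types to $\D$ and run the construction of Lemma~\ref{lem:model} with $R=\{r\}$, maximizing only $u$. Invariant (ii) now says that $r(d,e)$ and $\T_2\models\exists r.\tp(e)\sqsubseteq A$ imply $A\in\tp(d)$. It holds initially by (J1), and it is preserved by (i) and maximality as before. It protects (iii), because $\mathsf{func}(r)$ and $A\sqsubseteq\exists r.B$ imply $\exists r^-.A\sqsubseteq B$. As there are no RIs, the limit $\Um$ is a model of $\T_2$. It contains $\D$, so $\Um\models C'(a)$.

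Define $h$ as in Theorem~\ref{thm:char}, up to the role depth of $C'$, but let it be the identity on all of $\NI$ and extend it only along $\sS$-roles. It preserves $\sS$-facts, so $\I_1\models C'(a)$, a contradiction.\qed

\subsection{Proof of Point 2 of Theorem~\ref{thm:ded}}

Consider deterministic machines with two counters, initially $0$, that are used in alternation. In state $p$, the machine adds $o(p)\in\{-1,1\}$ to the current counter and enters $\delta(p,\operatorname{sgn}m)$, where $m\geq0$ is the new value. It starts in $p_0$ on the first counter, and it can enter its halting state $p_h\ne p_0$ only after using the second. Halting is undecidable, since a Minsky (1967) machine can be simulated with doubled counter values: two turns on a counter add $2$, subtract $2$, or test for zero by adding and subtracting $1$.

\paragraph{Moves.}
The \emph{comb} is the tree with root $0$, spine $0,1,2,\dots$, and a path $m,\ mp,\ mpp$ for each number $m$ and state $p$. Define \emph{moves} on pairs of comb nodes:
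\[
\begin{array}{ll}
(0,0)\to(0p_0,0p_0)\\
(mp,nq)\to(m,nqq)\\
(m,nqq)\to(m+o(q),nq)\\
(m,nq)\to(mp,n)&\text{where }p=\delta(q,\operatorname{sgn}m)\\
(mp,n)\to(mpp,n+o(p))\\
(mpp,n)\to(mp,nq)&\text{where }q=\delta(p,\operatorname{sgn}n).
\end{array}
\]
Call a pair \emph{final} if its second component has the form $np_h$, and omit the moves out of final pairs. The last five lines simulate one turn on each counter, so the machine halts iff moves lead from $(0,0)$ to a final pair. Every pair has at most one outgoing move, and final pairs have none. Hence this equivalence persists when moves may also be taken backwards, an observation that goes back to Post (1947).

Introduce a role name $\ell$ for each line and each choice of the states and the sign that it mentions, leaving out the omitted moves. It determines a partial function along comb edges on each component, and its moves are obtained by applying the two functions at once. Let $\K_1$ and $\K_2$ be the comb with each $\ell$ interpreted by the first and the second function, respectively. In $\K_2$, let $H$ hold at the nodes $np_h$. The signature $\sS$ consists of the names $\ell$, a role name $g$, and the concept names $Y$ and $H$.

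\paragraph{TBoxes.}
The \emph{kind} of a node is obtained by replacing its number by the sign of that number. In each $\K_i$, the kind of a node determines the kinds of its children and the roles on all its edges. Let $\mathcal G_i$ be the TBox with a fresh concept name $X^i_\kappa$ for each kind $\kappa$ and the following axioms:
\begin{itemize}
\item $Y\sqsubseteq\exists g.X^i_0$;
\item for each kind $\kappa$ with a child of kind $\lambda$, the CI $X^i_\kappa\sqsubseteq\exists s.X^i_\lambda$ with a fresh role name $s$, and $s\sqsubseteq r$ for each possibly inverse role $r$ that leads to this child in $\K_i$;
\item if $i=2$, the CI $X^2_\kappa\sqsubseteq H$ for the kinds $\kappa$ of the nodes $np_h$.
\end{itemize}
Obtain $\T_1$ from $\mathcal G_1$ by taking a fresh concept name $Z$ and adding, for each possibly inverse $\sS$-role $r$,
\[
Z\sqsubseteq Y\sqcap H\sqcap\exists r.Z,\qquad
X^1_\kappa\sqsubseteq\exists r.Z\quad\text{if nodes of kind $\kappa$ have no $r$-successor in $\K_1$.}
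\]
Let $\T_2=\T_1\cup\mathcal G_2$. We show that $\T_2$ is an $\sS$-deductive conservative extension of $\T_1$ iff the machine does not halt.

\paragraph{Correctness.}
If the machine halts by moves $\ell_1,\dots,\ell_j$, then $\T_2\models Y\sqsubseteq\exists g.\exists\ell_1.\cdots\exists\ell_j.H$. To refute this CI under $\T_1$, take $\K_1$ with the intended interpretation of the fresh symbols of $\mathcal G_1$. Add an element $z$ that satisfies $Z$, $Y$, and $H$ and has a loop for every $\sS$-role. Add $r(x,z)$ whenever $r$ is an $\sS$-role and $x$ has no $r$-successor in $\K_1$; this includes $g(z,0)$. Finally add an element $d$ with the facts $Y(d)$ and $g(d,0)$. The result is a model of $\T_1$. Its only path from $d$ with labels $g\ell_1\cdots\ell_j$ ends in $\K_1$, where $H$ is false.

Now suppose that the machine does not halt, and let $\I$ be a model of $\T_1$. We may assume that the fresh symbols of $\mathcal G_2$ are empty in $\I$. Attach to each instance $d$ of $Y$, by a $g$-edge, a copy of $\K_2$ with the intended interpretation of these symbols. This gives a model $\Um$ of $\T_2$. For each such $d$, there is a homomorphism $h_d$ from $\K_1$ to $\I$ that maps nodes of kind $\kappa$ into $X^1_\kappa$ and satisfies $g(d,h_d(0))$. Relate elements of $\Um$ to elements of $\I$ as follows:
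\begin{enumerate}
\item every element of $\Um$ to every instance of $Z$;
\item every element of $\I$ to itself;
\item node $y$ of the copy at $d$ to $h_d(x)$, whenever $(x,y)$ is connected to $(0,0)$ by forward and backward moves.
\end{enumerate}
This relation is a simulation: it preserves the concept names in $\sS$, and every step along a possibly inverse $\sS$-role can be matched. In case~1, this follows from the CIs for $Z$. In case~2, the new $g$-edge at $d$ is matched by the edge to $h_d(0)$. In case~3, the pair $(x,y)$ is not final, so $y$ satisfies neither $H$ nor $Y$. Consider an $r$-step from $y$ to $y'$. If $x$ has an $r$-successor $x'$ in $\K_1$, then a move connects $(x,y)$ with $(x',y')$, and $h_d(x')$ matches the step. Otherwise $h_d(x)$ has an $r$-successor in $Z$.

Simulations preserve $\dl{ELI}_\bot$ concepts, and $\I$ is an induced subinterpretation of $\Um$. So the elements of $\I$ satisfy the same $\dl{ELI}_\bot$ concepts over $\sS$ in both interpretations. Every CI, RI, or FA over $\sS$ that follows from $\T_2$ holds in $\Um$, and hence in $\I$. Since $\T_1\subseteq\T_2$, the reduction also covers entailment and inseparability.\qed

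\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bienvenu, M., Hansen, P., Lutz, C., \& Wolter, F. (2016). First order-rewritability and containment of conjunctive queries in Horn description logics. In \emph{Proc.\ IJCAI}.
\item Boja\'nczyk, M. (2002). Two-way alternating automata and finite models. In \emph{Proc.\ ICALP}, LNCS 2380, 833--844.
\item Botoeva, E., Kontchakov, R., Ryzhikov, V., Wolter, F., \& Zakharyaschev, M. (2016). Games for query inseparability of description logic knowledge bases. \emph{Artificial Intelligence}, 234, 78--119.
\item Botoeva, E., Lutz, C., Ryzhikov, V., Wolter, F., \& Zakharyaschev, M. (2019). Query inseparability for \dl{ALC} ontologies. \emph{Artificial Intelligence}, 272, 1--51.
\item Chandra, A. K., Kozen, D. C., \& Stockmeyer, L. J. (1981). Alternation. \emph{Journal of the ACM}, 28(1), 114--133.
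\item Jung, J. C., Lutz, C., \& Marcinkowski, J. (2022). Conservative extensions for existential rules. In \emph{Proc.\ KR}. arXiv:2202.05689.
\item Jung, J. C., Lutz, C., Martel, M., \& Schneider, T. (2020). Conservative extensions in Horn description logics with inverse roles. \emph{Journal of Artificial Intelligence Research}, 68. arXiv:2011.09858.
\item Lutz, C., \& Wolter, F. (2010). Deciding inseparability and conservative extensions in the description logic \dl{EL}. \emph{Journal of Symbolic Computation}, 45(2), 194--228.
\item Minsky, M. L. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\item Miyano, S., \& Hayashi, T. (1984). Alternating finite automata on $\omega$-words. \emph{Theoretical Computer Science}, 32, 321--330.
\item Post, E. L. (1947). Recursive unsolvability of a problem of Thue. \emph{Journal of Symbolic Logic}, 12(1), 1--11.
\item Pratt, V. R. (1979). Models of program logics. In \emph{Proc.\ FOCS}, 115--122.
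\item Tobies, S. (2001). \emph{Complexity Results and Practical Algorithms for Logics in Knowledge Representation}. Ph.D.\ thesis, RWTH Aachen.
\item Vardi, M. Y. (1998). Reasoning about the past with two-way automata. In \emph{Proc.\ ICALP}, LNCS 1443, 628--641.
\end{list}

\end{document}
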